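# Hardness Thresholds for Suboptimal Distributed Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the distributed linear quadratic optimal control problem can be solved in polynomial time. Identical continuous-time linear agents on a fixed connected undirected graph share one static diffusive gain. The input consists of the agent model, positive definite weights and the initial states. Let $\kappa$ be the ratio of the largest to the smallest nonzero Laplacian eigenvalue, and let $\rho(\kappa)=(\kappa+1)^2/(4\kappa)$. We prove that on every non-complete graph it is strongly NP-hard to approximate the optimal cost within any factor below $\rho(\kappa)$, even for one initial state and identity weights. A single Riccati equation gives a gain within a factor $\rho(\kappa)+3/4$ of optimal. When the cost is summed over an arbitrary list of initial states, we identify the threshold for approximating the optimal cost exactly: it is the worst-case ratio between the distributed and the centralized optimum on that graph.

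**Index Terms.** Distributed control, linear quadratic optimal control, consensus, computational complexity, hardness of approximation.

## I. Introduction

In this paper, we consider identical linear agents that communicate over an undirected graph, together with a quadratic cost on their disagreement and their inputs. The task is to choose one diffusive gain that achieves consensus at minimal cost. Because this problem is non-convex, Jiao, Trentelman and Camlibel [1] asked instead for a gain whose cost lies below a prescribed bound, and gave sufficient conditions in terms of one Riccati inequality. Their work leaves open whether suboptimality is unavoidable, and how much a better method could gain.

Riccati-based consensus gains appear earlier in [2], and a suboptimal design for identical decoupled systems is given in [3]. Optimal gains are known for single integrators [4], [5]. In [6], the input energy of a Riccati gain is compared with the centralized optimum in terms of the Laplacian eigenvalue ratio. An $\mathcal H_2$ version is treated in [7]. The optimal gain is regularly described as hard to compute, but we know of no proof.

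Hardness results do exist for output feedback. Stabilization with bounded gains is shown to be NP-hard in [8], and the unrestricted case was recently settled in [9], [10]. These results concern feasibility. In our problem the gain acts on the full relative state, its entries are unconstrained, and a feasible gain is always easy to find.

The main contributions, for a fixed connected graph, are the following:

1. If the graph is not complete, approximating the optimal cost within any factor below $\rho(\kappa)$ is strongly NP-hard, already for one initial state (Theorem 9). The design of [1], suitably tuned, achieves a factor below $\rho(\kappa)+3/4$ (Theorem 4). Unless P = NP, no polynomial-time method improves that guarantee by $3/4$.
2. For the cost summed over a list of initial states, approximating the optimal cost is strongly NP-hard below the worst-case ratio of distributed to centralized cost, and takes polynomial time above it (Theorem 10).

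We borrow several ideas. Encoding constraints by cubics, separating them in frequency and applying Rouché's theorem is the method of Löfberg [9]. Converting a worst-case instance of a relaxation into a hardness result follows the pattern of Raghavendra [11], although no unique games assumption is needed here. Theorem 4 adapts the Lyapunov estimates of [1], [6]. The new ingredient is an augmented agent in which a diffusive gain can imitate a local feedback precisely when a given formula is satisfiable.

Section II formulates the problem, and Section III collects preliminary results for linear systems. Section IV contains the main results. Section V gives an example, and Section VI concludes.

## II. Notation and Problem Formulation

### A. Notation

We write $|\cdot|$ for the Euclidean or spectral norm, $|\cdot|_\infty$ for the maximum norm, $\mathbf i$ for the imaginary unit, and $(a;b)$ for vertical stacking. A matrix-valued signal $f$ has norm $\|f\|^2=\int_0^\infty\operatorname{tr}f^*f\,dt$ and Laplace transform $\hat f$. By Cauchy–Schwarz, $|\hat f(s)|\le\|f\|$ for $\operatorname{Re}s\ge1$.

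Throughout, $\mathscr G$ is a fixed connected undirected graph on $N\ge2$ nodes. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $U_i$, chosen with algebraic entries. Put
$$\kappa=\frac{\lambda_N}{\lambda_2},\qquad t_i=1-\frac{\lambda_i}{\lambda_N},\qquad \rho(\kappa)=\frac{(\kappa+1)^2}{4\kappa}.$$
The number $\rho(\kappa)$ is the Kantorovich constant. We have $t_2>0$ if and only if $\mathscr G$ is not complete.

Our estimates involve a size parameter $S\ge1$. The symbol $O(f)$ denotes a quantity of norm at most $c(S)f$, where the polynomial $c$ depends only on $\mathscr G$.

### B. Problem Formulation

Consider the network and cost
$$\dot x=(I_N\otimes A)x+(I_N\otimes B)u,\qquad \int_0^\infty x^\top(L\otimes Q)x+u^\top(I_N\otimes R)u\,dt,$$
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, the pair $(A,B)$ is stabilizable, and $Q,R>0$. The admissible control laws are $u=(L\otimes K)x$.

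We sum the cost over $d$ initial states, the columns of $X_0\in\mathbb R^{nN\times d}$. The case $d=1$ is that of [1]. General $d$ gives the expected cost for a random initial state with second moment $X_0X_0^\top$. We call $\mathcal I=(A,B,Q,R,X_0)$ an *instance*.

Diagonalizing $L$ gives the *modes*
$$\dot x_i=Ax_i+Bu_i,\qquad x_i(0)=\Xi_i:=(U_i^\top\otimes I_n)X_0,\qquad i=2,\dots,N.$$
From now on the subscript $i$ refers to a mode, and trajectories have $d$ columns.

For gains $F=(F_2,\dots,F_N)$ with every $A+BF_i$ Hurwitz, put $\mathcal J(F)=\sum_i\operatorname{tr}\Xi_i^\top Y_i\Xi_i$, where
$$(A+BF_i)^\top Y_i+Y_i(A+BF_i)+\lambda_iQ+F_i^\top RF_i=0.\tag{1}$$
Otherwise put $\mathcal J(F)=\infty$. A gain $K$ achieves consensus if and only if $J(K):=\mathcal J(\lambda_2K,\dots,\lambda_NK)$ is finite, and $J(K)$ is then its cost [1]. Let $J^*(\mathcal I)=\inf_KJ(K)$.

**Problem Gap($\alpha$).** Fix $\alpha\ge1$. Given a rational instance and a rational $\gamma>0$ such that either $J^*<\gamma$ or $J^*\ge\alpha\gamma$, decide which holds.

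Gap(1) asks whether the suboptimal control problem of [1] is solvable. Any algorithm returning a rational $K$ with $J(K)\le\alpha J^*$ solves Gap($\alpha$), by testing $J(K)<\alpha\gamma$. *Strong* NP-hardness means hardness even when all numerators and denominators are polynomially bounded in the dimensions.

We compare $J^*$ with two other quantities. First, let $P(\mu)>0$ solve
$$A^\top P+PA-PBR^{-1}B^\top P+\mu Q=0.\tag{2}$$
Since $\xi^\top P(\mu)\xi$ is the minimum of $\int_0^\infty\mu x^\top Qx+u^\top Ru\,dt$ from $\xi$, the matrix $P(\mu)$ is nondecreasing in $\mu$ and $P(\mu)/\mu$ is nonincreasing. The centralized optimum is
$$J_c=\min_F\mathcal J(F)=\sum_i\operatorname{tr}\Xi_i^\top P(\lambda_i)\Xi_i\le J^*.$$
We define
$$\Pi(\mathscr G)=\sup J^*/J_c,$$
where the supremum runs over all instances with $J_c>0$.

Second, for $H\in\mathbb R^{m\times n}$ put
$$J^*(\mathcal I,H)=\inf_K\mathcal J(\lambda_2K+H,\dots,\lambda_NK+H).$$
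This is the optimal cost of the modes when every agent also applies the local feedback $H$.

## III. Preliminary Results for Linear Systems

In this section we first give estimates for linear quadratic problems. We then encode a satisfiability problem in a family of transfer functions.

### A. Gains with bounded cost

An instance is *$S$-regular* if $n,m,d$ and the norms of $A,B,Q^{\pm1},R^{\pm1},\Xi_i$ and $(\Xi_i\Xi_i^\top)^{-1}$ are at most $S$. It is *regular* if this holds for some $S$.

Let $\mathcal I^\delta$ be obtained by appending the columns of $\delta I$ to $X_0$. This adds $\delta^2I$ to each $\Xi_i\Xi_i^\top$ and $\delta^2\sum_i\operatorname{tr}Y_i$ to the cost.

**Lemma 1.** *Let $\mathcal I$ be $S$-regular and $\mathcal J(F)\le S$.*

*(a) $F_i=O(1)$, and $(sI-A-BF_i)^{-1}=O(1/(1+|s|))$ for $\operatorname{Re}s\ge0$.*

*(b) For a suitable polynomial $c$, changing $F$ and the data by at most $\epsilon\le1/c(S)$ increases $\mathcal J$ by at most $c(S)\epsilon$.*

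*Proof.* Regularity gives $|Y_i|\le S^2$. Then (1) gives $|F_i|^2/S\le2S^2(S+S|F_i|)$, so $F_i=O(1)$. For $\operatorname{Re}s\ge0$, (1) also gives
$$2\operatorname{Re}\,\xi^*Y_i(sI-A-BF_i)\xi\ge\lambda_2|\xi|^2/S.$$
Hence the resolvent $Z$ is $O(1)$, and so is $sZ=I+(A+BF_i)Z$. This proves (a).

After the perturbation, the original $Y_i>0$ satisfies (1) up to $O(\epsilon)$. Since $Q^{-1}=O(1)$, the perturbed data satisfy
$$(A+BF_i)^\top Y_i+Y_i(A+BF_i)\le-(1-O(\epsilon))(\lambda_iQ+F_i^\top RF_i).$$
So stability persists, and the new cost matrix is at most $(1+O(\epsilon))Y_i$. ∎

**Lemma 2.** *Fix $\epsilon>0$ and a rational $\mu>0$. From a rational instance one can compute in polynomial time a rational $P$ that satisfies (2) with $\le$ in place of $=$, and $P(\mu)\le P\le(1+\epsilon)P(\mu)$.*

*Proof.* Below, $b$ denotes a polynomial in the input length. The Kalman decomposition and pole placement give a stabilizing gain of polynomial bit size. Its cost matrix shows $P(\mu)\le2^bI$. Evaluating (2) on an eigenvector of $P(\mu)$ shows $P(\mu)\ge2^{-b}I$.

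The set of $Z\ge0$ with
$$AZ+ZA^\top-BR^{-1}B^\top+\mu ZQZ\le0$$
is described by a rational linear matrix inequality. Its greatest element is $Z_*=P(\mu)^{-1}$. At $Z_*/2$ the left side is at most $-\mu Z_*QZ_*/4$. Thus, after enlarging $b$, the set contains a ball of radius $2^{-b}$ and has norm at most $2^b$.

On such a set, the ellipsoid method maximizes a linear function to exponentially small error, at a feasible rational point, in polynomial time [12]. Maximizing the trace gives $Z_*/(1+\epsilon)\le Z\le Z_*$. Take $P=Z^{-1}$. ∎

### B. Encoding a satisfiability problem

A *formula* $\Phi$ is a list of triples from $\{1,\dots,r\}$. A *solution* is a vector $\chi\in\{\pm1\}^r$ with exactly one $+1$ in each triple, that is, $1+\chi_a+\chi_b+\chi_c=0$. Deciding whether a solution exists is NP-complete [13, Problem LO4].

Index the coordinates of $k\in\mathbb R^{m+r}$ by $1-m,\dots,0,\dots,r$. Put
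$$\varphi(p;\sigma,\tau)=\sigma(3p^3+8p^2+p+3)+2\tau(p^3-1),$$
and form the polynomials

- $\varphi(p;k_0,k_a)$ for $a=1,\dots,r$;
- $(k_0+k_a+k_b+k_c)(p-1)$ for each triple $\{a,b,c\}$;
- $k_a(p-1)$ for each $a<0$.

Divide each by $(p+1)^4$. The results are linear in $k$, and we write them as $g_j(p)k$, $j=1,\dots,\ell$.

**Lemma 3.** *There are $c_0>0$ and a closed disc $\mathcal D$ in the open right half plane, both independent of $\Phi$ and $m$, with the following properties.*

*(a) If $\chi$ is a solution and $k_*=(0;\dots;0;1;\chi)$, then $|1+\theta g_j(p)k_*|\ge c_0$ for all $j$, all $\theta\ge0$ and all $\operatorname{Re}p\ge0$.*

*(b) If $\Phi$ has no solution and $|k|_\infty=1$, then there is $j$ such that every function analytic near $\mathcal D$ and within $c_0$ of $g_jk$ on $\mathcal D$ has a zero in $\mathcal D$.*

*Proof.* (a) Each $g_jk_*$ is zero or has numerator $5p^3+8p^2+p+1$ or $p^3+8p^2+p+5$. Both cubics are Hurwitz. Along $p=\mathbf i\omega$, $\omega>0$, their arguments increase from $0$ to $3\pi/2$. They pass $\pi$ at $\omega_*=1/\sqrt5$ and $\omega_*=1$, respectively.

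The denominator has argument $4\arctan\omega$, and $\tan(\pi/8)<\omega_*\le1$. For $0<\omega\le\omega_*$, the arguments of numerator and denominator both lie in $(0,\pi]$. For $\omega>\omega_*$, they lie in $(\pi,3\pi/2)$ and $(\pi/2,2\pi)$. Their difference therefore lies in $(-\pi,\pi)$. It is $0$ at $\omega=0$ and tends to $-\pi/2$.

Hence $|\arg g_jk_*|\le\pi-\vartheta$ on the imaginary axis, for a constant $\vartheta\in(0,\pi/2)$. The argument is bounded and harmonic in the right half plane, so the same bound holds there. This gives (a) for any $c_0\le\sin\vartheta$.

(b) Let $\mathcal B$ be the compact family consisting of

- $\varphi(p;\sigma,\tau)$ with $\frac12\le\max(|\sigma|,|\tau|)\le1$ and either $|\tau|\le\frac25|\sigma|$ or $|\tau|\ge\frac85|\sigma|$;
- $\sigma(p-1)$ with $\frac1{10}\le|\sigma|\le4$.

Every member is nonzero and has a zero in the open right half plane. Indeed, if $|\tau|\ge\frac85|\sigma|$, the leading and constant coefficients of $\varphi$ have opposite signs. If $|\tau|\le\frac25|\sigma|$, then $\varphi/\sigma$ has positive coefficients and Routh determinant $8-(9-4\tau^2/\sigma^2)<0$.

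Around such a zero choose a small circle in the open right half plane on which the polynomial does not vanish. Rouché's theorem and a finite cover of $\mathcal B$ now give $c_0$ and $\mathcal D$ that work whenever the numerator of $g_jk$ belongs to $\mathcal B$.

It remains to find such a numerator. Suppose that none of the first or third kind belongs to $\mathcal B$. Then $|k|_\infty$ is attained at a nonnegative index. It follows that $|k_0|\ge\frac12$, and then that $\frac25<|k_a/k_0|<\frac85$ for all $a\ge1$.

The signs of these ratios violate some triple. For that triple, $1+(k_a+k_b+k_c)/k_0$ is below $-\frac15$ if no sign is positive, and above $\frac15$ if at least two are. Its polynomial belongs to $\mathcal B$. ∎

## IV. Limits of Suboptimal Control for Multi-Agent Systems

### A. The Riccati design

We first establish the guarantee against which the hardness results should be measured.

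**Theorem 4.** *Let $\bar\rho=\rho(\kappa+3)$, $\beta=2\lambda_N/(\kappa+4)$ and $\mu=\lambda_N/\bar\rho$. Then $K=-\beta^{-1}R^{-1}B^\top P(\mu)$ achieves consensus and*
$$J(K)\le\bar\rho J_c,\qquad \bar\rho<\rho(\kappa)+\tfrac34.$$
*For fixed $\alpha>\bar\rho$, a rational gain with $J(K)\le\alpha J_c$ can be computed in polynomial time.*

*Proof.* Note that $\beta<2\lambda_2$. For $\lambda\in[\lambda_2,\lambda_N]$ put $F=\lambda K$ and $f(\lambda)=\lambda^2/(\beta(2\lambda-\beta))\ge1$. With $P=P(\mu)$, equation (2) gives
$$(A+BF)^\top P+P(A+BF)\le-\mu Q-F^\top RF/f(\lambda).$$
So the mode is stable, and its cost matrix is at most $\max(\lambda/\mu,f(\lambda))P$.

The function $f$ is convex, with $f(\lambda_N)=\bar\rho$ and $f(\lambda_2)=(\kappa+4)^2/(16\kappa)\le\bar\rho$. If $\lambda\ge\mu$, the cost matrix is therefore at most $\bar\rho P(\lambda)$. If $\lambda<\mu$, it is at most $(\mu f(\lambda)/\lambda)P(\lambda)$. Since $f(\lambda)/\lambda$ decreases, this factor is at most $\mu f(\lambda_2)/\lambda_2=(\kappa+3)/4\le\bar\rho$. The bound on $\bar\rho$ follows from $\rho(\kappa)=\frac\kappa4+\frac12+\frac1{4\kappa}$.

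For the last claim, replace $[\lambda_2,\lambda_N]$ by a slightly larger rational interval and use the matrix of Lemma 2. ∎

**Remark 5.** This gain is the first design of [1], with equality in its Riccati inequality and with coupling parameter $c=2(\kappa+3)/((\kappa+4)\lambda_N)$.

### B. An augmented agent

For the rest of this section, $\mathscr G$ is not complete. Let $\mathcal I$ be rational and $S$-regular. Let $h\in\mathbb Q^{1\times n}$ satisfy $|h|\le S$, and let $e$ be a standard basis vector of $\mathbb R^m$. Let $\Phi$ have at most $S$ variables and at most $S$ triples. We construct an instance $\mathcal I'$ in which the local feedback $eh$ is available exactly when $\Phi$ has a solution.

The construction uses three integers $1/\eta$, $M$ and $T$, chosen in this order and all polynomial in $S$. We fix $\eta$ by requiring $\eta^2S^5/\lambda_2\le1/(3S)$. The other two are chosen in Lemmas 6 and 7.

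*Inputs.* Add inputs $u'\in\mathbb R^r$ and $\nu\in\mathbb R$. Index $\tilde u=(u;u')$ as in Section III-B, with $e$ corresponding to coordinate $0$.

*States.* Let $A_0$ be the $4\times4$ upper Jordan block with eigenvalue $-1$, and let $C_0=(1,0,0,0)$. Expanding the numerators in powers of $p+1$ gives integer matrices $B_j$ with $C_0(pI-A_0)^{-1}B_j=g_j(p)$. For $0<|j|\le\ell$ let
$$\dot v^j=(A_0+\mathbf ijT^2I)v^j+B_{|j|}\tilde u,\qquad v^{-j}=\overline{v^j},\qquad Cv=\sum_jC_0v^j.$$
The actual states are the real and imaginary parts of $v^1,\dots,v^\ell$, but we calculate with the coordinates $v=(v^j)_j$. With one further scalar state $w$, the agent is
$$\dot x=Ax+Bu,\qquad \dot v=A_vv+B_v\tilde u,\qquad \dot w=hx/M-Cv+\nu.\tag{3}$$
It is stabilizable, since $A_v$ is Hurwitz and $w$ has its own input.

*Weights.* Take $Q'=\operatorname{diag}(Q,T^{-4}I,T^6)$ and $R'=\operatorname{diag}(R,\eta^2I,T^{-4})$.

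*Initial states.* Keep the $x$-components and set $w(0)=0$. Set $v(0)=0$ in all columns but the first. In the first column, agent $a$ receives $v^j(0)=T\tilde U_ab_0$ for all $j$. Here $b_0=(0;0;0;1)$, and $\tilde U$ is $U_N$ rounded to multiples of $T^{-2}$. Thus $v_i(0)=O(1/T)$ for $i<N$. In mode $N$, every block of the first column is $Tb_0+O(1/T)$.

Let $G(s)=C(sI-A_v)^{-1}B_v=\sum_jg_{|j|}(s-\mathbf ijT^2)$. In the closed right half plane $g_j(p)=O(1/(1+|p|))$, and therefore
$$G(s)=g_{|j|}(s-\mathbf ijT^2)+O(T^{-2}),\tag{4}$$
where $j$ is chosen with $\mathbf ijT^2$ nearest to $s$.

The idea is as follows. A gain on $w$ gives access to the signal $hx/M-Cv$ without the factor $\lambda_i$. Extracting $hx$ requires amplification by $M$, which closes a high-gain loop around $G$. The large initial value of $v$ makes it too expensive to stabilize that loop by feeding back $v$. By Lemma 3, the loop can then be stable only if $\Phi$ has a solution.

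**Lemma 6.** *There is $M$, polynomial in $S$, such that the following holds for all $T$ above a polynomial in $S$. If $\Phi$ has no solution and $J^*(\mathcal I')<\gamma\le S$, then $J^*(\mathcal I)<\gamma+1/S$.*

*Proof.* Let $K'$ be a consensus gain for $\mathcal I'$ with cost below $\gamma$. No bound on $K'$ is assumed. In this proof the $O$-terms are uniform in $M\ge1$ and in large $T$.

*Step 1: one gain for each mode.* The cost bound and (3) give
$$\|x_i\|,\ \|\tilde u_i\|,\ \|\dot x_i\|=O(1),\qquad\|v_i\|=O(T),\qquad\|w_i\|=O(T^{-3}).$$
Put $X_i=\int_0^\infty x_ix_i^\top dt$. Since the mode is stable,
$$\Xi_i\Xi_i^\top=-\int_0^\infty(\dot x_ix_i^\top+x_i\dot x_i^\top)\,dt.\tag{5}$$
Thus $1/S\le2\|\dot x_i\|\,\|\xi^\top x_i\|$ for every unit vector $\xi$, so $X_i^{-1}=O(1)$.

For a signal $f$ in mode $i$, write $\langle f\rangle=\left(\int_0^\infty fx_i^\top dt\right)X_i^{-1}$. Put $F_i=\langle u_i\rangle$ and $\tilde F_i=\langle\tilde u_i\rangle=O(1)$. Then (5) becomes
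$$(A+BF_i)X_i+X_i(A+BF_i)^\top+\Xi_i\Xi_i^\top=0.$$
Hence $A+BF_i$ is Hurwitz, and its cost in $\mathcal I$ is $\operatorname{tr}\big((\lambda_iQ+F_i^\top RF_i)X_i\big)$. Moreover,
$$\int_0^\infty u_iu_i^\top dt-F_iX_iF_i^\top=\int_0^\infty(u_i-F_ix_i)(u_i-F_ix_i)^\top dt\ge0.$$
Therefore $\mathcal J(F)<\gamma$ in $\mathcal I$. It remains to show that the matrices $F_i/\lambda_i$ nearly coincide.

*Step 2: the form of $K'$.* Integration by parts gives
$$A_v\int_0^\infty v_ix_i^\top dt=-v_i(0)\Xi_i^\top-\int_0^\infty(v_i\dot x_i^\top+B_v\tilde u_ix_i^\top)\,dt=O(T).$$
Since $A_v^{-1}=O(T^{-2})$, we get $\langle v_i\rangle=O(1/T)$. Also $\langle w_i\rangle=O(T^{-3})$, and $\langle\dot w_i\rangle=O(T^{-3})$ by parts. By (3), $\langle\nu_i\rangle=-h/M+O(1/T)$. Applying $\langle\cdot\rangle$ to the feedback law $(\tilde u_i;\nu_i)=\lambda_iK'(x_i;v_i;w_i)$ yields
$$K'\begin{pmatrix}I\\O(1/T)\\O(T^{-3})\end{pmatrix}=\frac1{\lambda_i}\begin{pmatrix}\tilde F_i\\-h/M\end{pmatrix}+O(1/T).\tag{6}$$

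Next take the first column of mode $N$. Evaluate its Laplace transform at the $8\ell$ points $s=p+\mathbf ijT^2$, where $p\in\{1,2,3,4\}$ and $0<|j|\le\ell$. At these points $\hat x$ and $\hat{\tilde u}$ are $O(1)$, $\hat w=O(T^{-3})$, and
$$\hat\nu=s\hat w-h\hat x/M+C\hat v=C\hat v+O(1).$$

The values of $\hat v$ form a square matrix $V=T(I_{2\ell}\otimes V_0)+O(1)$, where $V_0$ has columns
$$(pI-A_0)^{-1}b_0=\big((p+1)^{-4};\dots;(p+1)^{-1}\big).$$
By Vandermonde's determinant $V_0$ is invertible, so $V^{-1}=O(1/T)$. Multiplying the sampled feedback law on the right by $V^{-1}$ gives
$$K'\begin{pmatrix}O(1/T)\\I\\O(T^{-4})\end{pmatrix}=\frac1{\lambda_N}\begin{pmatrix}0\\C\end{pmatrix}+O(1/T).\tag{7}$$

Place (6) and (7) side by side. The rows belonging to $(x;v)$ form a square matrix $I+O(1/T)$. Multiplying by its inverse, we obtain row vectors $W_i=O(T^{-3})$ such that
$$K'\begin{pmatrix}I\\W_i\end{pmatrix}=\begin{pmatrix}\tilde F_i/\lambda_i&0\\-h/(M\lambda_i)&C/\lambda_N\end{pmatrix}+O(1/T).\tag{8}$$

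*Step 3: the gain on $w$.* Let $(k;k_\nu)$ be the last column of $K'$, with $k\in\mathbb R^{m+r}$. We claim that, for some $M_0=O(1)$,
$$|k|_\infty\le M_0(|k_\nu|+T^2).\tag{9}$$

Suppose that (9) fails. Put $\bar k=k/|k|_\infty$ and take the index $j$ given by Lemma 3(b). We construct an eigenvector of the closed-loop mode 2 with eigenvalue $s=p+\mathbf ijT^2$, $p\in\mathcal D$. Set
$$w=W_2(x;v)+\frac1{\lambda_2|k|_\infty}.$$
By (8), the feedback law then reads
$$\tilde u=\bar k+\tilde F_2x+\Delta_1(x;v),\qquad \nu=\frac{k_\nu}{|k|_\infty}-\frac{hx}M+\frac{Cv}\kappa+\Delta_2(x;v),$$
with constant matrices $\Delta_1,\Delta_2=O(1/T)$.

The first two eigenvector equations are
$$x=(sI-A)^{-1}Bu=O(T^{-2})\tilde u,\qquad v=(sI-A_v)^{-1}B_v\tilde u=O(1)\tilde u.$$
Together with the equation for $\tilde u$, they have a unique solution. It is analytic in $p$ near $\mathcal D$ and satisfies $\tilde u=\bar k+O(1/T)$.

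The remaining eigenvector equation is
$$sw+t_2Cv-\frac{k_\nu}{|k|_\infty}-\Delta_2(x;v)=0.$$
Use (4), the bound $s=O(T^2)$ and the failure of (9). The left side equals
$$t_2\,g_j(p)\bar k+O(1/T)+O(1/M_0),$$
where the implied constants do not depend on $M_0$. Choose $M_0$ and $T$ so that the error is below $t_2c_0$. Lemma 3(b) then gives a zero $p\in\mathcal D$. The resulting vector is nonzero because $w\ne W_2(x;v)$. Its eigenvalue has positive real part, which contradicts consensus. This proves (9).

*Step 4: a common gain.* Subtract (8) for mode 2 from (8) for mode $i$, and let $\omega_i$ consist of the first $n$ entries of $W_i-W_2$. Then
$$k\omega_i=\frac{\tilde F_i}{\lambda_i}-\frac{\tilde F_2}{\lambda_2}+O(1/T),\qquad k_\nu\omega_i=O(1/M+1/T),\qquad T^2\omega_i=O(1/T).$$
By (9), the last two relations give $k\omega_i=O(1/M+1/T)$. Hence $K=F_2/\lambda_2$ satisfies $\lambda_iK-F_i=O(1/M+1/T)$ for all $i$. For polynomially large $M$ and $T$, Lemma 1(b) gives $J(K)<\gamma+1/S$. ∎

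The next lemma treats the satisfiable case. We write $H'$ for $H$ padded with zeros on the new states and inputs.

**Lemma 7.** *Fix $M$ as in Lemma 6. One can choose integers $T$, as large as that lemma requires, and $1/\delta$, both polynomial in $S$, with the following property. If $\Phi$ has a solution and $H$ satisfies $J^*(\mathcal I,H+eh)<\gamma\le S$, then*
$$J^*(\mathcal I',H')\le J^*((\mathcal I')^\delta,H')<\gamma+1/S.$$

*Proof.* The $O$-terms may now depend on $M$. Choose $K$ such that the gains $F_i=\lambda_iK+H+eh$ have cost below $\gamma$. Let $\chi$ be a solution, so that $k_*=(e;\chi)$. In mode $i$ apply
$$\begin{aligned}
u&=\lambda_i\big[(K+eh/\lambda_N)x+MT^4ew\big]+Hx,\\
u'&=\lambda_iMT^4\chi w,\\
\nu&=-\lambda_i\big[T^4w+(hx/M-Cv)/\lambda_N\big].
\end{aligned}$$
This has the form $\lambda_iK'+H'$ with one matrix $K'$.

Put $y=\lambda_iMT^4w$, $z=y-t_ihx$ and $\tilde F_i=(F_i;t_i\chi h)$. Substitution gives
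$$\tilde u=\tilde F_ix+k_*z,\qquad \dot x=(A+BF_i)x+Bez,\qquad \dot y=\lambda_iT^4\big(-y+t_i(hx-MCv)\big).\tag{10}$$
Define
$$\psi=\frac{\lambda_iT^4}{s+\lambda_iT^4},\qquad Z=(sI-A-BF_i)^{-1},\qquad E=t_i\big[(1-\psi)h+\psi MG\tilde F_i\big]Z.$$
For an arbitrary initial state, transforming (10) gives
$$\big(1+t_i\psi MGk_*+EBe\big)\hat z=-Ex(0)-t_i\psi MC(sI-A_v)^{-1}v(0)+\psi Mw(0).\tag{11}$$

We estimate these functions on $\operatorname{Re}s\ge0$. Lemma 1(a) gives $\tilde F_i=O(1)$ and $Z=O(1/(1+|s|))$. Thus $(1-\psi)Z=O(1/|s+\lambda_iT^4|)$. For $j\ne0$ we also have
$$\frac1{(1+|s|)(1+|s-\mathbf ijT^2|)}\le\frac1{T^2}\left(\frac1{1+|s|}+\frac1{1+|s-\mathbf ijT^2|}\right).$$
Hence both the $\mathcal H_\infty$ norm and the $\mathcal H_2$ norm of $E$ are $O(T^{-2})$. Since $sG(s)=O(T^2)$, we also have $(1-\psi)G=O(T^{-2})$.

By (4) and Lemma 3(a), the coefficient of $\hat z$ in (11) has modulus at least $c_0-O(T^{-2})\ge c_0/2$. So $z$ decays exponentially for every initial state, and by (10) so do $x$, $v$ and $w$. The mode is therefore stable, and
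$$\|z\|=O\big(T^{-2}|x(0)|+t_i|v(0)|+T^2|w(0)|\big).\tag{12}$$

For the initial states of $\mathcal I'$ we have $w(0)=0$, and $v_i(0)=O(1/T)$ for $i<N$. Since $t_N=0$, it follows that $\|z\|=O(1/T)$ in every mode. Thus $x$ and $u$ differ by $O(1/T)$ in norm from the trajectories of $\mathcal I$ under $F$. The cost has three parts:

- The signals $x$ and $u$ cost less than $\gamma+O(1/T)$.
- The input $u'=\chi(t_ihx+z)$ costs at most $\eta^2S^5/\lambda_2+O(1/T)$. Here we use $|\chi|^2\le S$, $|h|\le S$, and $\sum_i\|x_i\|^2\le S^2/\lambda_2$ for the trajectories of $\mathcal I$.
- The signals $v$, $\nu$ and $w$ have norms $O(T)$, $O(T)$ and $O(T^{-4})$, and cost $O(T^{-2})$.

For polynomially large $T$, the total is below $\gamma+2/(3S)$. Finally, (10) and (12) bound the cost of every unit initial state by a polynomial in $S$ and $T$. A polynomially small $\delta$ therefore adds at most $1/(3S)$. ∎

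### C. The thresholds

The two lemmas turn any advantage of local feedback into a hardness factor.

**Lemma 8.** *Let $\alpha\ge1$. Suppose that a rational regular instance $\mathcal I$ and a rational $H$ satisfy $J^*(\mathcal I)>\alpha J^*(\mathcal I,H)$. Then Gap($\alpha$) is strongly NP-hard. If $m=1$, the hard instances have the same number of initial states as $\mathcal I$.*

*Proof.* Choose rationals $\gamma,\epsilon>0$ with
$$J^*(\mathcal I,H)+m\epsilon<\gamma,\qquad\alpha\gamma+m\epsilon\le J^*(\mathcal I).$$
Write $H=\sum_{a=1}^me_ah_a$ in terms of its rows. Given $\Phi$, apply the construction successively for $(e_1,h_1),\dots,(e_m,h_m)$, padded with zeros. Between applications, pass from $\mathcal I'$ to $(\mathcal I')^\delta$ to restore regularity. At each stage take $S$ large enough for the current instance, the row $h_a$ and $\Phi$, and at least $\max(1/\epsilon,\alpha\gamma+m\epsilon)$.

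Each stage enlarges $S$ polynomially, and $m$ does not depend on $\Phi$. The final instance $\mathcal I_\Phi$ is therefore computed in polynomial time, and its numerators and denominators are polynomially bounded.

If $\Phi$ has a solution, Lemma 7 removes one row of $H$ at each stage, at an extra cost of at most $\epsilon$. Thus $J^*(\mathcal I_\Phi)<\gamma$.

Suppose that $\Phi$ has no solution and $J^*(\mathcal I_\Phi)<\alpha\gamma$. Deleting appended columns does not increase the cost. Applying Lemma 6 backwards through the stages gives $J^*(\mathcal I)<\alpha\gamma+m\epsilon$, a contradiction. ∎

We can now state the first main result.

**Theorem 9.** *Let $\mathscr G$ be any fixed connected graph that is not complete, and let $1\le\alpha<\rho(\kappa)$. Then Gap($\alpha$) is strongly NP-hard, even for one initial state and $Q=I$, $R=I$.*

*Proof.* Take scalar agents with $A=B=R=1$, $Q=q$ and $d=1$. A gain $K$ achieves consensus if and only if $y=-\lambda_2K>1$. Put $\phi(y)=y^2/(2(y-1))$, which is convex for $y>1$. If $\Xi_2^2\ge1$ and $\Xi_N^2\ge\kappa$, the input cost alone gives
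$$J(K)\ge\phi(y)+\kappa\phi(\kappa y).$$
The derivative of the right side vanishes at $y=1+1/\kappa$, where $\phi(y)=\phi(\kappa y)=2\rho(\kappa)$. Hence $J^*(\mathcal I)\ge2(1+\kappa)\rho(\kappa)$.

On the other hand, $H=-2$ and $K=0$ give
$$J^*(\mathcal I,H)\le\sum_i\Xi_i^2(2+\lambda_iq/2).$$
Choose a rational initial state with $\Xi_2^2$ slightly above $1$, $\Xi_N^2$ slightly above $\kappa$, and the other $\Xi_i$ small but nonzero. Let $q$ be the square of a small positive rational. The last sum is then arbitrarily close to $2(1+\kappa)$, so Lemma 8 applies with $m=d=1$.

The resulting weights are diagonal, and their entries are squares of rationals. Rescaling the states and inputs makes both equal to the identity. ∎

For lists of initial states, the upper and lower thresholds coincide.

**Theorem 10.** *Let $\mathscr G$ be any fixed connected graph that is not complete, and let the number of initial states be part of the input. Then Gap($\alpha$) is strongly NP-hard for $1\le\alpha<\Pi(\mathscr G)$, and solvable in polynomial time for $\alpha>\Pi(\mathscr G)$. Moreover,*
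$$\rho(\kappa)\le\Pi(\mathscr G)\le\rho(\kappa+3).$$

*Proof.* The upper bound is Theorem 4. The lower bound follows from the scalar instances above, because $J_c\le J^*(\mathcal I,H)$.

(*Easy range.*) Let $\alpha>\Pi$. If $J^*<\gamma$, then $J_c<\gamma$. If $J^*\ge\alpha\gamma$, then $J_c\ge(\alpha/\Pi)\gamma$. It thus suffices to compute $J_c$ with a fixed small relative error. This is done by Lemma 2, at fixed rational approximations of the $\lambda_i$. The remaining arithmetic takes place in the fixed number field generated by the entries of the $U_i$.

(*Hard range.*) Let $\alpha<\Pi$. Choose $\mathcal I_0$ with $J^*(\mathcal I_0)>\alpha J_c(\mathcal I_0)$, and let $F_i^c=-R^{-1}B^\top P(\lambda_i)$ be its centralized gains. For each $l\ge2$ with $t_l>0$, add to the agent an autonomous state
$$\dot\zeta^l=(A+BF_l^c)\zeta^l.$$
Give $\zeta=(\zeta^l)_l$ the weight $\sigma^{-3}I$, where $\sigma\ge1$. Define a regular instance $\mathcal I$ by three groups of initial states:

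1. the original ones, with $\zeta^l(0)=\Xi_l$ in mode $l$ and $\zeta^l(0)=0$ in the other modes;
2. $x(0)=0$ and $\zeta(0)=\sigma I$ in mode $N$, with all other modes at rest;
3. the columns of $\delta I$.

Consider in mode $i$ the stabilizing feedback
$$u=F_N^cx+t_i\sum_lt_l^{-1}(F_l^c-F_N^c)\zeta^l.$$
It is affine in $\lambda_i$, so it has the form $\lambda_iK+H$. On the first group it produces the centralized optimal trajectories: $x=\zeta^i$ if $t_i>0$, while $F_i^c=F_N^c$ if $t_i=0$. On the second group it gives $x=0$ and $u=0$. Therefore
$$J^*(\mathcal I,H)\le J_c(\mathcal I_0)+c_1(\delta^2+1/\sigma),$$
with $c_1$ independent of $\delta$ and $\sigma$. Fix $\delta>0$ such that $\alpha(J_c(\mathcal I_0)+c_1\delta^2)<J^*(\mathcal I_0)$.

Now let $(K_x,K_\zeta)$ be a consensus gain for $\mathcal I$ with cost at most $J^*(\mathcal I_0)$. The following bounds are uniform in this gain and in $\sigma$.

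Apply Lemma 1(a) to the columns of the third group that have $\zeta(0)=0$. This bounds $K_x$ and the resolvents of $A+\lambda_iBK_x$. On the second group, $\|x\|$ and $\|u\|$ are bounded, and hence so is $\|K_\zeta\zeta\|$. Since $\zeta$ is there $\sigma$ times a fixed matrix exponential, $K_\zeta$ is of order $1/\sigma$.

On the first group, $x$ and $u$ consequently differ by order $1/\sigma$ from the trajectories of $\mathcal I_0$ under $K_x$. It follows that
$$\liminf_{\sigma\to\infty}J^*(\mathcal I)\ge J^*(\mathcal I_0).$$

For large $\sigma$ we thus have $J^*(\mathcal I)>\alpha J^*(\mathcal I,H)$. By Lemma 1(b), applied to near-optimal gains, both sides are continuous in the data and in $H$ at a regular instance. We may therefore take $\mathcal I$ and $H$ rational, and Lemma 8 applies. ∎

**Remark 11.** On a complete graph, $K=-\lambda_2^{-1}R^{-1}B^\top P(\lambda_2)$ attains $J_c$, and Lemma 2 yields a rational gain within any fixed factor above $1$. Hence, unless P = NP, the complete graphs are exactly the connected graphs on which every fixed factor above $1$ is achievable in polynomial time.

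**Remark 12.** The algorithm in Theorem 10 approximates the optimal cost but does not return a gain. For constructing a gain, and for approximating the cost when $d=1$, our results leave the threshold within $[\rho(\kappa),\rho(\kappa+3)]$. The hard instances have growing state and input dimensions, and they excite the modes unequally. They therefore do not cover the $\mathcal H_2$ cost of [7], or the worst case over a ball of initial states used in the journal version of [1].

## V. Illustrative Example

Consider three agents on a line, so that $\lambda_2=1$, $\lambda_3=3$ and $\rho(\kappa)=4/3$. Take $A=B=R=1$, a small weight $q$, and the initial state $(1;-1;0)$. Then $\Xi_2^2=1/2$ and $\Xi_3^2=3/2$. Every diffusive consensus gain costs at least $16/3$, whereas the local feedback $H=-2$ costs $4+5q/2$.

Given a formula with $r$ variables and $r'$ triples, Section IV-B produces agents with $8(r+r')+2$ states and $r+2$ inputs. For small $q$ and large $S$, their optimal cost is below $4.01$ if the formula has a solution, and at least $5.33$ otherwise. Distinguishing these two cases is therefore NP-hard with only three agents.

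For the line graph on $N$ nodes, $\kappa=\cot^2(\pi/2N)$ and $\rho(\kappa)=1/\sin^2(\pi/N)$. On the eight-node line used in [1], guaranteeing a factor $6.82$ for general agents is NP-hard, while Theorem 4 guarantees $7.58$. Since $\rho(\kappa)$ grows like $N^2/\pi^2$, no constant factor is achievable on all graphs unless P = NP.

## VI. Conclusion

We have shown that distributed linear quadratic control with a common static diffusive gain is strongly NP-hard on every connected non-complete graph, and remains so for every approximation factor below $(\kappa+1)^2/(4\kappa)$. A single Riccati equation comes within $3/4$ of this factor. For the cost summed over a list of initial states, the threshold for approximating the optimal cost equals the worst-case ratio of distributed to centralized cost. It remains open to determine that ratio in closed form and to attain it with an efficiently computable gain.
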